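\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Cs}{C^{(s)}_{\mbox{\tiny\rm JMDS-PIR}}}

\begin{document}
\title{Private Information Retrieval from Joint Systematic MDS-Coded Servers:
A Short Proof of the Xu--Shi--Lan--Fang Capacity Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $M\geq2$ files are encoded together by a systematic maximum distance
separable (MDS) array code of dimension $K=Mt$ and placed on $N$ non-colluding
servers, so that each file fills $t$ systematic servers of its own. Xu, Shi, Lan and
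Fang proved that private information retrieval (PIR) from such a system has rate at
most $1-(1-\frac1M)\frac KN$. They also showed that this rate is attained when
$N\leq K+t$, for a suitable file size and any field with at least $N$ elements.
Their converse applies Han's inequality inside a recursion over the files.

We give a shorter proof that needs neither the inequality nor the recursion. By
privacy, the amount that a server sends does not depend on the requested file.
Request the file whose own servers send least. The $K-t$ busiest of the other servers
then send at least a fraction $\frac{K-t}{N}$ of the download, and their contents are
independent of that file. This gives the bound. For $K=Mt+1$, with the additional
systematic server divided equally among the files, the same argument strictly
improves the upper bound of Xu \textit{et al.} We also include a short form of their
optimal scheme for $K=Mt$ and $N\leq K+t$, which works over the same fields whenever
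$N-K+t$ divides the file size.
\end{abstract}

\begin{IEEEkeywords}
Private information retrieval, joint storage coding, MDS array codes, capacity,
cut-set bound.
\end{IEEEkeywords}

\section{Introduction}
Private information retrieval (PIR), which goes back to Chor \textit{et
al.}~\cite{CGKS}, lets a user obtain one of $M$ files from $N$ servers while hiding
from each server which file it is. The \emph{retrieval rate} of a scheme is the size
of the file divided by the size of the download, and the best possible rate is the
\emph{capacity}. Sun and Jafar~\cite{SJ} found the capacity for replicated storage.
When each file is encoded on its own by an $[N,K]$ MDS code, Banawan and
Ulukus~\cite{BU} showed that the capacity is $\frac{1-K/N}{1-(K/N)^M}$.

Sun and Tian~\cite{ST} discovered that higher rates are possible for certain
parameters if the files are encoded together. Xu, Shi, Lan and Fang~\cite{XSLF} then
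studied the capacity of joint systematic storage for a fixed \emph{storage pattern},
which prescribes how the files are distributed over the $K$ systematic servers. Their
main result concerns $K=Mt$ and the pattern that gives each file $t$ servers of its
own. The capacity is at most $1-(1-\frac1M)\frac KN$ for every
$N$~\cite[Thm.~6]{XSLF}. Equality holds for $N\leq K+t$, with files of $t(N-K+t)$
symbols over a field of size at least $N$~\cite[Thm.~10]{XSLF}.

The only earlier proof of this upper bound that we know is the one in~\cite{XSLF},
which adapts the method of~\cite{BU}. It reveals the files one at a time. At each
stage it changes the requested file and applies Han's inequality, and at the end it
uses the identity
\begin{equation}\label{eq:old}
1+\sum_{j=1}^{M-1}\prod_{i=1}^{j}\frac{K-it}{N-it}=\frac{N}{N-K+t}.
\end{equation}
A second recursion gives a bound for $K=Mt+1$~\cite[Thm.~9]{XSLF}, which the authors
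suggest may not be tight~\cite[Rem.~1]{XSLF}. Two questions arise.
\begin{itemize}
\item[(1)] Is there a direct reason for the simple right-hand side of~\eqref{eq:old}?
\item[(2)] Can the bound for $K=Mt+1$ be lowered?
\end{itemize}

\subsection{Contributions}
We answer both questions affirmatively. Throughout, $M\geq2$, $t\geq1$ and $N\geq K$.
\begin{itemize}
\item[(i)] For $K=Mt$ and the pattern above, we derive the upper bound of~\cite{XSLF}
from one entropy inequality, applied to one file and one set of servers
(Theorem~\ref{thm:main}). The proof covers all fields, file sizes, systematic MDS
array codes and retrieval schemes, linear or not.
\item[(ii)] For $K=Mt+1$, when the additional systematic server is divided equally
among the files, the same two lemmas give a bound strictly below that
of~\cite[Thm.~9]{XSLF}; see Theorem~\ref{thm:mixed} and Table~\ref{tab:bounds}.
\item[(iii)] To complete the proof of the capacity theorem, we present Construction~1
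of~\cite{XSLF} in terms of residues (Theorem~\ref{thm:cap}). The idea of the scheme is
theirs. In this form it applies for $K=Mt$, $N\leq K+t$ and field size at least $N$
whenever $N-K+t$ divides the file size.
\end{itemize}

The device of setting aside the servers that send most is borrowed from secret
sharing. Huang, Langberg, Kliewer and Bruck~\cite[Thm.~1]{HLKB}, extending a bound of
Wang and Wong~\cite{WW}, use it to show the following: if \emph{every} $z$ of $N$
shares are independent of a secret, then reconstruction has rate at most $1-z/N$. Our
Lemma~\ref{lem:cut} is the cut-set step of their proof. Their theorem does not apply
here, since a single systematic server already reveals part of a file. The step that
we add is to choose the file only after seeing how much each server sends
(Lemma~\ref{lem:choice}).

\begin{table}[ht]
\centering
\caption{Upper bounds on the capacity for the storage patterns of
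Section~\ref{sec:storage}.}
\label{tab:bounds}
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{|c|c|c|c|}
\hline
Parameters & Pattern & Bound in~\cite{XSLF} & Bound proved here\\ \hline
$K=Mt$ & $\cP_0$ & $1-(1-\frac1M)\frac KN$ & the same (Thm.~\ref{thm:main})\\ \hline
$K=Mt+1$ & $\cP_1$ & $\frac{K(N-K+t)}{(K-1)(N-1)}$ &
$\frac{K(N-K+t)}{(K-1)(N-1)+(N-K+t)}$ (Thm.~\ref{thm:mixed})\\ \hline
\end{tabular}
\end{table}

\subsection{Organization}
Section~\ref{sec:model} recalls the model. Section~\ref{sec:upper} proves the two
upper bounds. Section~\ref{sec:scheme} gives the matching scheme for $K=Mt$ and
$N\leq K+t$, and compares our proof with the original one. Section~\ref{sec:end}
concludes.

\section{System Model}\label{sec:model}
The model is that of~\cite{XSLF}. We write $[a:b]=\{a,\dots,b\}$ and $[n]=[1:n]$. A
set used as an index denotes the corresponding tuple, as in
$\bc_\Gamma=(\bc_n)_{n\in\Gamma}$. Entropies are taken to base $q$.

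\subsection{The Joint Systematic MDS-Coded Storage System}\label{sec:storage}
The files $W_1,\dots,W_M$ are independent and uniform on $\F_q^L$. Their $ML=K\ell$
symbols are partitioned into blocks $\bc_1,\dots,\bc_K\in\F_q^\ell$. A systematic
$(N,K;\ell)$ MDS array code extends these to $\bc_1,\dots,\bc_N\in\F_q^\ell$ in such a
way that any $K$ blocks determine all the files. Server $n$ holds $\bc_n$. If
$|\Gamma|=K$, the map from the files to $\bc_\Gamma$ is an injection between two sets
of size $q^{K\ell}$, hence a bijection. Therefore
\begin{equation}\label{eq:mds}
\text{any $K$ of the blocks $\bc_1,\dots,\bc_N$ are independent and uniform.}
\end{equation}

The \emph{storage pattern} is the $M\times K$ matrix whose $(i,n)$ entry counts the
symbols of $W_i$ in $\bc_n$. For $i\in[M]$, we call $\chi_i=[(i-1)t+1:it]$ the $i$th
\emph{group} of servers. We consider two patterns.
\begin{itemize}
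\item For $K=Mt$, let $\cP_0=\ell I_M\otimes\mathbf 1_t$. Here $W_i=\bc_{\chi_i}$ and
$L=t\ell$.
\item For $K=Mt+1$ and $M\mid\ell$, let
$\cP_1=\frac{\ell}{M}(MI_M\otimes\mathbf 1_t\mid\mathbf 1_M^{\intercal})$. Here $W_i$
consists of $\bc_{\chi_i}$ and $\ell/M$ symbols of $\bc_K$, so that
$t\ell=\frac{K-1}{K}L$.
\end{itemize}

\subsection{The PIR Model}
The user has private randomness $\cS$, independent of the files. To retrieve
$W_\theta$, the user sends server $n$ a query $Q_\theta^{(n)}$ determined by $\theta$
and $\cS$. The answer $A_\theta^{(n)}$ is a fixed function of $Q_\theta^{(n)}$ and
$\bc_n$. A scheme has to meet two requirements.
\begin{itemize}
\item[(1)] \emph{Correctness:} $H(W_\theta\mid A_\theta^{[N]},Q_\theta^{[N]})=0$ for
every $\theta\in[M]$.
\item[(2)] \emph{Privacy:} for every $n\in[N]$, the distribution of
$(Q_\theta^{(n)},A_\theta^{(n)},\bc_n,W_{[M]})$ does not depend on $\theta$.
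\end{itemize}
By privacy, the number $d_n=H(A_\theta^{(n)})$ is the same for all $\theta$. We call
it the \emph{load} of server $n$, and we put $d(\Gamma)=\sum_{n\in\Gamma}d_n$. The
download is $D=d([N])$ and the retrieval rate is $R_{\rm PIR}=L/D$. The capacity
$\Cs(M,N,K,\cP)$ is the supremum of $R_{\rm PIR}$ over all systematic MDS array codes
and all schemes with storage pattern $\cP$.

\section{Upper Bounds on the Capacity for the Two Storage Patterns}\label{sec:upper}
We need two lemmas. The first says that whatever a set of servers does not know about
a file must be sent by the other servers.

\begin{lemma}\label{lem:cut}
In any scheme, for all $\theta\in[M]$ and $\Gamma\subseteq[N]$,
\[
H(W_\theta\mid\bc_\Gamma)\leq D-d(\Gamma).
\]
\end{lemma}
\begin{proof}
The pair $(\bc_\Gamma,\cS)$ determines all the queries for $W_\theta$ and the answers
$A_\theta^\Gamma$. Together with the remaining answers it therefore determines
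$W_\theta$. As $\cS$ is independent of the files,
\[
H(W_\theta\mid\bc_\Gamma)=H(W_\theta\mid\bc_\Gamma,\cS)
\leq H\bigl(A_\theta^{[N]\setminus\Gamma}\bigr)\leq\sum_{n\notin\Gamma}d_n.\qedhere
\]
\end{proof}

The second lemma finds a set of servers that avoids one group and carries at least
its share of the load. It holds for arbitrary real numbers $d_n$.

\begin{lemma}\label{lem:choice}
Let $[Mt]\subseteq U\subseteq[N]$. There are $\theta\in[M]$ and
$\Gamma\subseteq U\setminus\chi_\theta$ with $|\Gamma|=(M-1)t$ such that
\[
\frac{d(\Gamma)}{|\Gamma|}\geq\frac{d(U)}{|U|}.
\]
\end{lemma}
\begin{proof}
Let $\chi_\theta$ be a group of least total load. Let $\Gamma$ consist of the $(M-1)t$
servers of largest load in $U\setminus\chi_\theta$, with ties broken arbitrarily, and
let $\mu=d(\Gamma)/|\Gamma|$. The other groups also form a set of $(M-1)t$ servers in
$U\setminus\chi_\theta$, so
\[
(M-1)\,d(\chi_\theta)\leq\sum_{i\neq\theta}d(\chi_i)\leq d(\Gamma)=(M-1)t\mu.
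\]
Thus the mean load on $\chi_\theta$ is at most $\mu$. By the choice of $\Gamma$, each
server of $U$ outside $\chi_\theta\cup\Gamma$ has load at most $\mu$. Hence the mean
load on $U$ is at most $\mu$.
\end{proof}

\subsection{The bound for $K=Mt$ and the pattern $\cP_0$}
\begin{theorem}[{\cite[Thm.~6]{XSLF}}]\label{thm:main}
Let $K=Mt$. For all $N\geq K$, $q$ and $\ell$,
\begin{equation}\label{eq:main}
\Cs(M,N,K,\cP_0)\leq1-\frac{K-t}{N}=1-\Bigl(1-\frac1M\Bigr)\frac KN.
\end{equation}
\end{theorem}
\begin{proof}
Given a scheme, take $\theta$ and $\Gamma$ from Lemma~\ref{lem:choice} with $U=[N]$.
The sets $\chi_\theta$ and $\Gamma$ are disjoint and have sizes $t$ and $K-t$.
By~\eqref{eq:mds}, $W_\theta=\bc_{\chi_\theta}$ is independent of $\bc_\Gamma$.
Lemma~\ref{lem:cut} now gives
\[
L=H(W_\theta\mid\bc_\Gamma)\leq D-d(\Gamma)\leq\Bigl(1-\frac{K-t}{N}\Bigr)D.\qedhere
\]
\end{proof}

\begin{remark}
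Privacy was used only to know that the loads do not depend on $\theta$. So the rate
bound in~\eqref{eq:main} holds for every correct scheme with this property, even if
its queries disclose $\theta$.
\end{remark}

\subsection{The bound for $K=Mt+1$ and the pattern $\cP_1$}
\begin{theorem}\label{thm:mixed}
Let $K=Mt+1$. For all $N\geq K$, all $q$ and all $\ell$ divisible by $M$,
\begin{equation}\label{eq:mixed}
\Cs(M,N,K,\cP_1)\leq\frac{K(N-K+t)}{(K-1)(N-1)+(N-K+t)}.
\end{equation}
\end{theorem}
\begin{proof}
Take $\theta$ and $\Gamma$ from Lemma~\ref{lem:choice} with $U=[N]\setminus\{K\}$.
Then $|\Gamma|=K-1-t$ and $|U\setminus\Gamma|=N-K+t$. The disjoint sets
$\chi_\theta$, $\{K\}$ and $\Gamma$ contain $K$ servers in all, and $W_\theta$
consists of $\bc_{\chi_\theta}$ and part of $\bc_K$. By~\eqref{eq:mds},
$H(W_\theta\mid\bc_\Gamma)=L$ and $H(W_\theta\mid\bc_\Gamma,\bc_K)=t\ell$. Applying
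Lemma~\ref{lem:cut} to $\Gamma$ and to $\Gamma\cup\{K\}$, we obtain
\[
D\geq L+d(\Gamma)\qquad\text{and}\qquad
d(U\setminus\Gamma)\geq t\ell=\frac{K-1}{K}L.
\]
The mean load on $\Gamma$ is at least that on $U$, and hence at least that on
$U\setminus\Gamma$. Therefore
\[
\frac DL\geq1+\frac{K-1-t}{N-K+t}\cdot\frac{K-1}{K}
=\frac{(K-1)(N-1)+(N-K+t)}{K(N-K+t)}.\qedhere
\]
\end{proof}

\begin{remark}
Since $N-K+t>0$, the bound~\eqref{eq:mixed} is strictly smaller than the bound
$\frac{K(N-K+t)}{(K-1)(N-1)}$ of~\cite[Thm.~9]{XSLF}. The latter is therefore never
tight. For $(M,N,K)=(2,7,5)$, the bound drops from $5/6$ to $5/7$, while
Construction~3 of~\cite{XSLF} has rate $5/8$. We do not claim that~\eqref{eq:mixed}
is tight.
\end{remark}

\section{Construction of an Optimal Scheme for $K=Mt$ and $N\leq K+t$}
\label{sec:scheme}
The scheme below is a variant of~\cite[Construction~1]{XSLF}. For $N=K+t$ and
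$\ell=2$ it is the retrieval scheme of~\cite[Sec.~5.1]{ST}. View the stored data as an
$\ell\times N$ array with columns $\bc_1,\dots,\bc_N$ and rows numbered
$0,\dots,\ell-1$. Each row is encoded by a systematic $[N,K]$ Reed--Solomon code, which
exists for $q\geq N$. This defines a systematic $(N,K;\ell)$ MDS array code.

\subsection{An example}
\begin{example}
Let $M=2$, $t=4$, $K=8$, $N=10$ and $\ell=3$, so that $L=12$. To retrieve $W_1$, the
user relabels the rows uniformly at random and downloads the marked symbols.
\[
\begin{array}{c|cccc|cccccc}
\text{server}&1&2&3&4&5&6&7&8&9&10\\ \hline
\text{row }0& &\bullet& &\bullet&\bullet&\bullet&\bullet&\bullet&\bullet&\bullet\\
\text{row }1&\bullet& &\bullet& &\bullet&\bullet&\bullet&\bullet&\bullet&\bullet\\
\text{row }2&\bullet&\bullet&\bullet&\bullet& & & & & &
\end{array}
\]
Rows $0$ and $1$ are decoded from $8$ symbols each, and the part of $W_1$ in row $2$
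is read directly. For $W_2$, servers $1$--$4$ and $5$--$8$ exchange roles. In both
cases each server is asked for a uniformly random pair of rows. The rate is
$\frac{12}{20}=1-\frac{4}{10}$, which meets~\eqref{eq:main}.
\end{example}

\subsection{The general construction}
\noindent\rule{\linewidth}{1pt}\\
\textbf{Construction 1: A scheme for $K=Mt$, $N\leq K+t$ and the pattern $\cP_0$}\\[-0.6em]
\rule{\linewidth}{0.5pt}

Assume that $q\geq N$ and that $N-K+t$ divides $L=t\ell$.
\begin{itemize}
\item \textbf{Preparation:} Put $a=\frac{t\ell}{N-K+t}$ and $b=\ell-a$. Then
$tb=(N-K)a$, and so $0\leq b\leq a$. For $i\in[t]$, let
\[
B_i=\{x\bmod a:\ (i-1)b\leq x<ib\}\subseteq[0:a-1].
\]
\item \textbf{Query Phase:} To retrieve $W_\theta$, put
\[
T_n=\begin{cases}
[0:\ell-1]\setminus B_i&\text{if }n=(\theta-1)t+i\text{ with }i\in[t],\\
[0:a-1]&\text{if }n\notin\chi_\theta.
\end{cases}
\]
Draw a uniform permutation $\sigma$ of $[0:\ell-1]$, and send server $n$ the unordered
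set $\sigma(T_n)$.
\item \textbf{Response Phase:} Each server returns its symbols in the requested rows,
in increasing order of row.
\end{itemize}
\noindent\rule{\linewidth}{1pt}

\begin{theorem}\label{thm:cap}
Let $K=Mt\leq N\leq K+t$ and $q\geq N$, and let $N-K+t$ divide $t\ell$. Then
Construction~1 is correct and private, and its rate is
\[
\Cs(M,N,K,\cP_0)=1-\Bigl(1-\frac1M\Bigr)\frac KN.
\]
\end{theorem}
\begin{proof}
\emph{Correctness.} As $tb=(N-K)a$, the integers $0\leq x<tb$ take each residue modulo
$a$ exactly $N-K$ times. So each $y\in[0:a-1]$ lies in at most $N-K$ of the sets
$B_i$. At least $K$ servers thus return their symbol in row $\sigma(y)$, and these
symbols determine the row. For $y\in[a:\ell-1]$, every server in $\chi_\theta$ returns
its symbol in row $\sigma(y)$. Hence the queries and answers determine
$W_\theta=\bc_{\chi_\theta}$.

\emph{Privacy.} Since $b\leq a$, we have $|B_i|=b$, and so $|T_n|=a$ for all $n$.
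Whatever $\theta$ is, the query to server $n$ is a uniform $a$-subset of the rows,
independent of the files. The answer is a fixed function of this query and $\bc_n$.

\emph{Rate.} Each answer is uniform on $\F_q^a$ by~\eqref{eq:mds}. Thus
$R_{\rm PIR}=\frac{t\ell}{Na}=1-\frac{K-t}{N}$, which is optimal by
Theorem~\ref{thm:main}.
\end{proof}

The choice $\ell=N-K+t$ gives the capacity theorem~\cite[Thm.~10]{XSLF}, with the same
field size and the same file size.

\subsection{Comparison}
The proof of~\eqref{eq:main} in~\cite{XSLF} passes through a lower bound on the joint
entropy of the answers. It needs a form of privacy conditioned on any set of files,
and the conditional independence of suitable answers (Lemmas~2 and~3 and Corollary~4
there). It then averages over subsets of servers and applies Han's inequality (Lemma~5
there), iterates $M-1$ times, and evaluates the sum~\eqref{eq:old}.

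Our proof bounds $D$ directly and examines the retrieval of a single file. It uses the
independence property~\eqref{eq:mds}, subadditivity of entropy and a comparison of
means. It also accounts for the formula: $K-t$ is the number of servers outside
$\chi_\theta$ whose contents can be given away without revealing anything about
$W_\theta$. The pattern $\cP_1$, which has a recursion of its own
in~\cite[Lemma~8]{XSLF}, costs us one more use of Lemma~\ref{lem:cut}.

The scheme of~\cite{XSLF} was already simple, and our change to it is small. The sets
$B_i$ take the place of a $t\times t$ circulant matrix. This allows the file size
$\operatorname{lcm}(t,N-K+t)$ in addition to $t(N-K+t)$.

\section{Conclusion}\label{sec:end}
For $K=Mt$ and the pattern $\cP_0$, the upper bound of Xu, Shi, Lan and Fang is a
single cut-set inequality, taken at the file whose servers have the least load.
Combined with their scheme, it gives a short self-contained proof of their capacity
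theorem for $N\leq K+t$. The same argument strictly improves their upper bound for
$K=Mt+1$ and the pattern $\cP_1$. We have not determined the capacity for $\cP_1$, or
for $\cP_0$ with general $N>K+t$. Since our bounds use privacy only through the loads,
settling those cases may require more of the privacy condition.

\begin{thebibliography}{9}
\bibitem{CGKS} B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan, ``Private
information retrieval,'' in \emph{Proc. 36th IEEE Symp. Foundations of Computer
Science}, 1995, pp.~41--50.
\bibitem{SJ} H.~Sun and S.~A. Jafar, ``The capacity of private information
retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, pp.~4075--4088, 2017.
\bibitem{BU} K.~Banawan and S.~Ulukus, ``The capacity of private information retrieval
from coded databases,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~3,
pp.~1945--1956, 2018.
\bibitem{ST} H.~Sun and C.~Tian, ``Breaking the MDS-PIR capacity barrier via joint
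storage coding,'' \emph{Information}, vol.~10, no.~9, art.~265, 2019;
arXiv:1908.07091.
\bibitem{XSLF} J.~Xu, L.~Shi, P.~Lan, and W.~Fang, ``Private information retrieval
from joint systematic MDS-coded with non-colluding servers: Bounds and
constructions,'' arXiv:2606.22802, 2026.
\bibitem{HLKB} W.~Huang, M.~Langberg, J.~Kliewer, and J.~Bruck, ``Communication
efficient secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~12,
pp.~7195--7206, 2016; arXiv:1505.07515.
\bibitem{WW} H.~Wang and D.~S. Wong, ``On secret reconstruction in secret sharing
schemes,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~1, pp.~473--480, 2008.
\end{thebibliography}
\end{document}
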